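# A short proof of the almost sure convergence of Oja's process with dependent matrices, and a correction concerning traps

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convergence theorem of Monnez and Skiredj concerns Oja's process when the random matrices $B_n$, or their conditional expectations, approach a matrix $B$. Its two cases were treated by unrelated methods. We give one short argument for both, based on the Rayleigh quotient, which also covers multiple eigenvalues. One assertion of the theorem, that an exciting noise forces convergence to the leading eigenvector, is false as stated, and we give a counterexample in dimension two. We prove that it holds when the mean conditional bias is $o(\sqrt{a_n})$, where $a_n$ is the step size. The counterexample shows that $O(\sqrt{a_n})$ is not enough.

*AMS 2020 subject classifications:* Primary 62L20; Secondary 60G42, 62H25.

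*Keywords:* Eigenvectors, Oja's process, Principal component analysis, Stochastic approximation, Traps.

## 1. Introduction

In the principal component analysis (PCA) of a data stream, an estimate of the first principal axis is corrected whenever observations arrive. The means and variances needed to standardize the observations are usually estimated from the same stream. The matrices that drive the corrections are then dependent and biased, and a convergence theorem has to allow for this.

We use the following notation. A positive definite symmetric matrix $Q$ gives $\mathbb R^p$ the inner product $\langle x,y\rangle=x^\top Qy$. Norms, operator norms and orthogonality refer to this inner product, and a matrix is $Q$-symmetric if it is self-adjoint for it. Oja's process is

$$X_{n+1}=\frac{(I+a_nB_n)X_n}{\|(I+a_nB_n)X_n\|},\qquad n\ge1, \tag{1}$$

where the denominators are understood to be nonzero. The filtration $(T_n)$ is such that $X_1,B_1,\dots,B_{n-1}$ are $T_n$-measurable. We write a.s. for almost surely.

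For independent matrices with mean $B$, processes of this kind go back to Benzécri [3], Krasulina [7], and Oja and Karhunen [10]. Monnez and Skiredj [9, Theorem 1] removed the independence assumption; see [8] for a sequel. When $E[B_n|T_n]$ approaches $B$, they follow Duflo [5]: they construct a submartingale, analyse each squared coordinate of $X_n$, and invoke a lemma on traps (here, the eigenvectors other than the leading ones). When $B_n$ itself approaches $B$, they start afresh with a rescaled linear process, two applications of the Robbins–Siegmund lemma, and estimates on an infinite matrix product.

We treat both cases together. The linearization of (1) and the near monotonicity of the Rayleigh quotient are taken from [5, 9]. The simplification is to keep the positive term that the submartingale argument discards. By an elementary inequality of Temple–Kato type [6], this term controls the error in the eigenvalue, and convergence of $X_n$ follows at once.

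To identify the limit, we keep from [9] the idea of restarting the process at the leading eigenvector at a late time. We combine it with the classical observation that the slowly growing solutions of a linear recursion form a subspace. Related results include the asymptotic theory of Benzaid and Lutz [2] for summable perturbations, and the theorem of Qiu, Ma, Milzarek and Zhang [12] on nonlinear recursions with a random start, proved by a Lyapunov–Perron construction. We use neither.

The theorem of [9] cannot be proved exactly as printed, because its assertion on the avoidance of traps by noise is false. We prove all its other assertions with no additional hypothesis, disprove this one, and give two repairs. The first repair follows Pemantle [11], Brandière and Duflo [4], Tarrès [14], and Raimond and Tarrès [13]. From this line of work we borrow the use of Lévy's zero–one law and the comparison of the remaining bias with the standard deviation of the remaining noise. The closest statement is [13, Proposition 2.2.2], which allows a remainder that is a.s. the sum of a square summable term and a term $O(a_n^\nu)$ with $\nu>1/2$. Our condition is in mean and reaches $o(\sqrt{a_n})$. No theorem on traps is used in the proof.

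Section 2 states the results, Section 3 applies them to streaming PCA, and Section 4 concludes. The proofs are in Section 5.

## 2. Theorems of almost sure convergence

### 2.1. Convergence to an eigenvector

Put $\beta_n=E\big[\|E[B_n|T_n]-B\|\big]$. The assumptions are labelled as in [9].

- **(H1a)** $B$ is $Q$-symmetric, with eigenvalues $\lambda_1\ge\dots\ge\lambda_p$ and corresponding orthonormal eigenvectors $V_1,\dots,V_p$.
- **(H1b)** $\lambda_1$ is simple.
- **(H2a)** $\sup_n\|B_n\|<b$ a.s., for a constant $b$.
- **(H2b)** $\sum a_n\beta_n<\infty$.
- **(H2b')** $\sum a_n\|B_n-B\|<\infty$ a.s.
- **(H2c)** Every $I+a_nB_n$ is invertible.
- **(H3)** $a_n>0$, $\sum a_n=\infty$ and $\sum a_n^2<\infty$.
- **(H4)** $X_1$ is independent of $(B_n)$.
- **(H4')** $X_1$ is independent of $(B_n)$ and has a Lebesgue density.

In [9], H2b also requires that $B_n$ not be $T_n$-measurable. We do not need this. The $B_n$ need not be $Q$-symmetric. Set

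$$U_n=\langle X_n,BX_n\rangle,\qquad W_n=\langle X_n,B_nX_n\rangle,\qquad E_j=\{U_n\to\lambda_j\}.$$

**Theorem 1.**

(i) *Under H1a, H2a,b and H3, a.s. $X_n$ converges to a unit eigenvector of $B$ and $U_n$ converges to its eigenvalue $\lambda$. Moreover, a.s. $\sum a_n|\lambda-U_n|<\infty$ and $\sum a_n(\lambda-W_n)$ converges. In particular, if $\lambda_j$ is simple, $X_n$ converges a.s. on $E_j$ to $V_j$ or $-V_j$.*

(ii) *Under H1a,b, H2b',c, H3 and H4', a.s. $X_n$ converges to $V_1$ or $-V_1$, and both $\sum a_n|\lambda_1-U_n|$ and $\sum a_n|\lambda_1-W_n|$ are finite.*

In [9] the limit on $E_j$ is written $\pm V_j$ for every $j$. For a multiple eigenvalue, this has to mean some unit eigenvector for $\lambda_j$, as in (i). Indeed, if $Q=I$, $B=\operatorname{diag}(1,0,0)$ and the $B_n$ are random multiples of $B$, the process started at $(V_2+V_3)/\sqrt2$ never moves.

### 2.2. Avoidance of traps

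The one remaining assertion of [9, Theorem 1] is that $P(E_1)=1$ under H1a,b, H2a,b, H3, H4 and the excitation condition

- **(HE)** $\liminf_n E[\langle B_nX_n,V_1\rangle^2\,|\,T_n]>0$ a.s. on $\bigcup_{j\ge2}E_j$.

**Proposition 2.** *There is an example with $p=2$, $Q=I$, $a_n=1/n$ and symmetric matrices $B_n$ in which H1a,b, H2a,b, H3, H4 and HE hold, yet $X_n\to V_2$ a.s. In this example no $B_n$ is $T_n$-measurable, $E[B_n|T_n]\to B$ a.s., and $\beta_n=O(\sqrt{a_n})$.*

The gap in [9] is in Step 4 of the proof of the first part. Duflo's lemma on traps requires a martingale difference noise, and it is applied there to a sequence whose conditional mean need not vanish. Proposition 2 also refutes the corresponding assertion of [9, Corollary 2(i)], already for $r=1$.

The assertion can be restored by controlling the bias or by randomizing the start. For the first option we introduce

- **(H2d)** $\beta_n=o(\sqrt{a_n})$, or $\sum\beta_n^2<\infty$.

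**Theorem 3.** *Under H1a,b, H2a,b and H3, we have $P(E_1)=1$ in each of the following cases:*

(i) *HE and H2d hold;*

(ii) *H2c and H4' hold.*

Case (i) contains the classical situation $E[B_n|T_n]=B$, for all step sizes satisfying H3. By Proposition 2, the $o$ in H2d cannot be replaced by $O$. Case (ii) needs no excitation and comes out of the proof of Theorem 1.

## 3. Application to streaming PCA

Let $Z$ be a bounded random vector with covariance matrix $C$, and let $M$ be a metric. Take $Q=I$ and $B=M^{1/2}CM^{1/2}$, and assume H1b and H3. At time $n$ we observe new independent copies $Z_{n1},\dots,Z_{nm_n}$ of $Z$. The earlier observations provide their mean $\overline Z_{n-1}$ (with $\overline Z_0=0$) and a uniformly bounded estimate $M_{n-1}$ of $M$. The mini-batch scheme of [9] uses

$$B_n=M_{n-1}^{1/2}\Big(\frac1{m_n}\sum_{j=1}^{m_n}Z_{nj}Z_{nj}^\top-\overline Z_{n-1}\overline Z_{n-1}^\top\Big)M_{n-1}^{1/2}.$$

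Then H2a holds. The matrix $E[B_n|T_n]$ is a polynomial in the bounded pair $(M_{n-1}^{1/2},\overline Z_{n-1})$, and this polynomial equals $B$ at $(M^{1/2},E[Z])$. Hence

$$\beta_n=O(d_n),\qquad d_n=n^{-1/2}+E\big[\|M_{n-1}^{1/2}-M^{1/2}\|\big].$$

Suppose, as in [9], that $\sum a_nd_n<\infty$. Suppose also that H2c holds, for instance because $a_n\le1/b$. If $X_1$ is a standard Gaussian vector independent of the data, Theorem 3(ii) gives $X_n\to\pm V_1$ a.s., whatever the batch sizes.

The other scheme of [9], which uses all past observations at each step, rests on H2b' and is unaffected by Proposition 2.

## 4. Conclusion

One identity for the Rayleigh quotient yields the convergence of Oja's process and of the associated series, under either mode of approximation of $B$. The same identity shows that a random start leads to the leading eigenvector. With a fixed start, excitation alone does not suffice, since a bias of order $\sqrt{a_n}$ can hold the process in a trap. A bias of smaller order cannot.

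## 5. Proofs

In the computations we replace $X_1$ by $X_1/\|X_1\|$, which changes no later term. Fix $g>0$ such that distinct eigenvalues of $B$ differ by at least $g$, and put $t_n=\sum_{k<n}a_k$. The letter $K$ and the symbol $O$ involve constants that depend only on $B$ and, under H2a, on $b$.

### Proof of Theorem 1 and of Theorem 3(ii)

Assume H1a, H3, and either H2a,b or H2b'. Step 1 linearizes the recursion, Step 2 proves convergence, and Step 3 identifies the limit for a random start.

**Step 1: linearization.** If $\|x\|=1$ and $x+v\neq0$, the vector $x'=(x+v)/\|x+v\|$ satisfies $\|x'-x\|\le2\|v\|$ and

$$x'=x+v-\langle x,v\rangle x+O(\|v\|^2).$$

This is Taylor's formula when $\|v\|\le1/2$, and is trivial otherwise. Put

$$G_n=(B-U_nI)X_n,\qquad \zeta_n=(B_n-B)X_n-\langle X_n,(B_n-B)X_n\rangle X_n.$$

Since $G_n\perp X_n$, we have $\langle BX_n,G_n\rangle=\|G_n\|^2$. Taking $x=X_n$ and $v=a_nB_nX_n$ therefore gives

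$$X_{n+1}=X_n+a_nG_n+e_n,\qquad e_n=a_n\zeta_n+O(a_n^2\|B_n\|^2), \tag{2}$$

$$U_{n+1}=U_n+2a_n\|G_n\|^2+f_n,\qquad f_n=2a_n\langle BX_n,\zeta_n\rangle+O(a_n^2\|B_n\|^2). \tag{3}$$

*The series $\sum e_n$, $\sum f_n$ and $\sum a_n(W_n-U_n)$ converge a.s.* Indeed, each general term has the form $a_n\ell_n(B_n-B)+O(a_n^2\|B_n\|^2)$, where $\ell_n$ is a $T_n$-measurable linear map of norm at most $K$.

Under H2b' the convergence is absolute, because $a_n^2\|B_n\|^2\le2a_n^2\|B\|^2+2(a_n\|B_n-B\|)^2$. Also

$$\Big|\sum_{n\ge N}f_n\Big|\le K\sum_{n\ge N}\big(a_n\|B_n-B\|+a_n^2\|B_n\|^2\big). \tag{4}$$

Under H2a,b, write $B_n-B=(B_n-E[B_n|T_n])+(E[B_n|T_n]-B)$. The first part gives a martingale bounded in $L^2$, and all other terms are absolutely summable in $L^1$. Also

$$E\Big|\sum_{n\ge N}f_n\Big|\le K\Big(\sum_{n\ge N}a_n^2\Big)^{1/2}+K\sum_{n\ge N}a_n(\beta_n+a_n). \tag{4'}$$

**Step 2: convergence.** Fix an outcome for which the three series converge. Since $U_n$ is bounded, (3) shows that $\sum a_n\|G_n\|^2<\infty$ and that $U_n$ has a limit $\lambda$. As $\sum a_n=\infty$, there is a subsequence along which $G_n\to0$ and, by compactness, $X_n$ tends to a unit vector $x$. Thus $Bx=\lambda x$.

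Each $|\lambda-\lambda_i|$ is either $0$ or at least $g$, so

$$g|\lambda-U_n|\le\sum_i g|\lambda-\lambda_i|\langle X_n,V_i\rangle^2\le\|(B-\lambda I)X_n\|^2=\|G_n\|^2+(\lambda-U_n)^2.$$

Once $|\lambda-U_n|\le g/2$, this gives $|\lambda-U_n|\le(2/g)\|G_n\|^2$. Hence $\sum a_n|\lambda-U_n|<\infty$. By Step 1, $\sum a_n(\lambda-W_n)$ converges too, and absolutely under H2b'.

Finally, by (2),

$$\langle X_{n+1}-X_n,x\rangle=a_n(\lambda-U_n)\langle X_n,x\rangle+\langle e_n,x\rangle$$

is the general term of a convergent series. So $\langle X_n,x\rangle$ converges, and the subsequence shows that its limit is $1$. Therefore $X_n\to x$. This proves Theorem 1(i).

**Step 3: a random start gives $\lambda=\lambda_1$.** Assume also H1b, H2c and H4'. Put $\Phi_n=(I+a_{n-1}B_{n-1})\cdots(I+a_1B_1)$ and

$$L=\{z\in\mathbb R^p:\ e^{-\lambda_1t_n}\Phi_nz\to0\}.$$

This is a linear subspace determined by $(B_n)$. Since $a_n\|B_n\|\to0$, for large $n$ we have

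$$\log\frac{\|\Phi_{n+1}X_1\|}{\|\Phi_nX_1\|}=\log\|X_n+a_nB_nX_n\|=a_nW_n+O(a_n^2\|B_n\|^2).$$

By Step 2, $\log\|\Phi_nX_1\|-\lambda t_n$ has a finite limit. Hence, a.s.,

$$\lambda=\lambda_1\iff X_1\notin L. \tag{5}$$

Now run (1) from time $N$ with initial value $V_1$. Steps 1 and 2 apply to this adapted process with the same constants. By (3), its limiting eigenvalue satisfies

$$\lambda^{(N)}\ge\lambda_1-\Big|\sum_{n\ge N}f_n^{(N)}\Big|.$$

By (4) or (4'), the last term tends to $0$ in probability as $N\to\infty$. Since $\lambda^{(N)}$ is an eigenvalue, $P(\lambda^{(N)}=\lambda_1)\to1$. On this event, the argument for (5) gives $\Phi_N^{-1}V_1\notin L$ a.s.

Thus $L$ is a.s. a proper subspace, and so has Lebesgue measure zero. By H4' and Fubini's theorem, $P(X_1\in L)=0$. Together with (5) and Step 2, this proves Theorem 1(ii) and Theorem 3(ii). ∎

*Remark.* Under H2b' no martingale is used. In Theorem 1(ii) the steps may therefore be random, provided H3 holds a.s. and $X_1$ is independent of $(a_n,B_n)_{n\ge1}$.

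### Proof of Proposition 2

Let $B=\operatorname{diag}(1,0)$, $V_1=(1,0)^\top$, $X_1=V_2=(0,1)^\top$ and $a_n=1/n$. Then H1a,b and H3 hold, and H4 holds because $X_1$ is constant.

Let $(\xi_n)$ be independent uniform signs, and let $T_n=\sigma(\xi_1,\dots,\xi_{n-1})$. Let $\mu_n$ be the average of $\xi_1,\dots,\xi_{n-1}$, with $\mu_1=0$. Define

$$\eta_n=\xi_n-2\mu_n,\qquad B_n=\begin{pmatrix}1&\eta_n\\ \eta_n&-\mu_n\eta_n\end{pmatrix}.$$

The entries are at most $3$ in absolute value, so H2a holds, and $B_n$ is not $T_n$-measurable. The matrix

$$E[B_n|T_n]-B=\begin{pmatrix}0&-2\mu_n\\-2\mu_n&2\mu_n^2\end{pmatrix}$$

has norm at most $4|\mu_n|$. It therefore tends to $0$ a.s., and $\beta_n\le4/\sqrt{n-1}$ for $n\ge2$. This gives H2b and $\beta_n=O(\sqrt{a_n})$.

We have $B_n(\mu_n,1)^\top=(\xi_n-\mu_n,0)^\top$ and $\mu_{n+1}=\mu_n+(\xi_n-\mu_n)/n$. Thus $(I+a_nB_n)(\mu_n,1)^\top=(\mu_{n+1},1)^\top$. By induction and the strong law of large numbers,

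$$X_n=\frac{(\mu_n,1)^\top}{\sqrt{1+\mu_n^2}}\longrightarrow V_2\quad\text{a.s.}$$

Nevertheless HE holds, since for every $n$

$$E[\langle B_nX_n,V_1\rangle^2|T_n]=\frac{E[(\xi_n-\mu_n)^2|T_n]}{1+\mu_n^2}=1.\qquad∎$$

The same conclusions, apart from the symmetry of $B_n$, hold if the second row of $B_n$ is replaced by zeros. In that variant $E[B_n]=B$ for all $n$.

### Proof of Theorem 3(i)

Let $\Gamma$ be the complement of $E_1$, and suppose that $P(\Gamma)>0$. We show that on $\Gamma$ certain normalized martingale tails are asymptotically nonpositive. This is incompatible with their zero mean and nonvanishing variance.

**Step 1: the first coordinate.** Put $y_n=\langle X_n,V_1\rangle$ and $\gamma=g/2$. By Theorem 1(i), a.s. on $\Gamma$ we have $y_n\to0$ and eventually $\lambda_1-U_n\ge\gamma$.

Let $\varepsilon_n=\langle\zeta_n-E[\zeta_n|T_n],V_1\rangle$ and $v_n=E[\varepsilon_n^2|T_n]$. The $\varepsilon_n$ are uniformly bounded martingale differences. Since $\|E[\zeta_n|T_n]\|\le\|E[B_n|T_n]-B\|$, formula (2) gives

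$$y_{n+1}=\big(1+a_n(\lambda_1-U_n)\big)y_n+a_n(\varepsilon_n+\rho_n),\qquad E|\rho_n|\le K(\beta_n+a_n). \tag{6}$$

By the definition of $\zeta_n$,

$$|\varepsilon_n-\langle B_nX_n,V_1\rangle|\le K|y_n|+\|E[B_n|T_n]-B\|.$$

The right side is $T_n$-measurable, and its integral over $\Gamma$ tends to $0$ because $\beta_n\to0$ by H2d. All these variables are uniformly bounded, so HE and Fatou's lemma give

$$\kappa:=\liminf_nE[1_\Gamma v_n]=\liminf_nE\big[1_\Gamma E[\langle B_nX_n,V_1\rangle^2|T_n]\big]>0. \tag{7}$$

**Step 2: a one-sided bound.** Let $s_n=1$ if $y_n\ge0$, and $s_n=-1$ otherwise. Define

$$w_n=\prod_{k<n}(1+\gamma a_k)^{-1},\quad c_n=a_nw_{n+1},\quad \sigma_N^2=\sum_{n\ge N}c_n^2,\quad R_N=\frac1{\sigma_N}\sum_{n\ge N}c_ns_n\varepsilon_n.$$

Multiply (6) by $s_nw_{n+1}$. On $\Gamma$, for large $n$, we obtain

$$w_{n+1}|y_{n+1}|\ge w_n|y_n|+c_ns_n\varepsilon_n-c_n|\rho_n|.$$

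Summing and using $w_ny_n\to0$, we get, a.s. on $\Gamma$ and for all large $N$,

$$R_N\le\frac1{\sigma_N}\sum_{n\ge N}c_n|\rho_n|. \tag{8}$$

The right side has mean at most $KF_N/\sigma_N$, where $F_N=\sum_{n\ge N}c_n(\beta_n+a_n)$.

We claim that $F_N/\sigma_N\to0$ along a deterministic subsequence. By H2b and H3,

$$0<F_N/w_N\le\sum_{n\ge N}a_n(\beta_n+a_n)\to0.$$

Hence infinitely many $N$ satisfy $F_m/w_m\le F_N/w_N$ for all $m\ge N$. From now on $N$ runs through these indices.

Let $m$ be the first index with $t_m-t_N\ge1/\gamma$. Then $w_N/w_m\ge1+\gamma(t_m-t_N)\ge2$, so $F_m\le F_N/2$. By the Cauchy–Schwarz inequality,

$$F_N\le2(F_N-F_m)\le2\sigma_N\Big(\sum_{N\le n<m}(\beta_n+a_n)^2\Big)^{1/2}.$$

Since $\sum_{N\le n<m}a_n\le1/\gamma+\sup_na_n$, the last factor tends to $0$ under either alternative of H2d. This proves the claim. By (8),

$$1_\Gamma R_N^+\to0\quad\text{in probability}. \tag{9}$$

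**Step 3: contradiction.** Azuma's inequality [1] states that martingale differences bounded by constants $k_n$ have a sum $S$ with $P(|S|>u)\le2\exp\big(-u^2/(2\sum k_n^2)\big)$. Hence $(R_N)$ is bounded in $L^4$, and (9) also holds in $L^1$.

By Lévy's zero–one law, $\pi_N=P(\Gamma|T_N)$ tends to $1_\Gamma$ in $L^2$. So $E[(\pi_N-1_\Gamma)R_N^k]\to0$ for $k=1,2$. As $E[\pi_NR_N]=0$, it follows that

$$E[1_\Gamma|R_N|]=2E[1_\Gamma R_N^+]-E[1_\Gamma R_N]\to0.$$

The $L^4$ bound then gives $E[1_\Gamma R_N^2]\to0$, and therefore $E[\pi_NR_N^2]\to0$. On the other hand, by the orthogonality of martingale differences,

$$E[\pi_NR_N^2]=\frac1{\sigma_N^2}\sum_{n\ge N}c_n^2E[\pi_Nv_n]\ge\inf_{n\ge N}E[1_\Gamma v_n]-K\,E|\pi_N-1_\Gamma|.$$

By (7), the right side tends to $\kappa>0$. This contradiction shows that $P(\Gamma)=0$. ∎
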